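# The exact stability region and steady-state error of differential error feedback in decentralized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized strategies save communication by compressing differences between iterates and feeding the compression error back. For the DEF-ATC diffusion strategy, which does both, Nassif, Vlaski, Carpentiero, Matta and Sayed proposed sufficient stability conditions and an upper bound on the steady-state error. In this work, we replace both by sharp results. We introduce a gain $\nu$, defined by a linear matrix inequality, and prove mean-square stability for small step-sizes $\mu$ whenever $\nu<1$. When $\nu>1$, some admissible compressors cause divergence for every risk function. This converse holds for all symmetric combination matrices, where $\nu$ has a closed form, and for directed consensus networks of $K$ agents with models of dimension at least $2K-1$. It also shows that the earlier conditions are not sufficient as stated. Inside the stability region, we find the exact first-order error of each agent, which equals that of the centralized solution. With tuned damping, this performance needs only that the absolute compression noise vanish with $\mu$, however slowly, instead of at the rate $\mu^{1+\varepsilon}$. That requirement cannot be removed.

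**Index Terms.** Decentralized learning, error feedback, biased compression, subspace constraints, stability threshold, mean-square deviation.

## I. Introduction

Agents that learn from streaming data without a server must exchange their models at every iteration. With exact exchanges and a small step-size $\mu$, diffusion strategies attain the steady-state error of a centralized processor [2]. The same is true when the local models are coupled through a subspace constraint [3]. With compressed exchanges, the designer needs to know how much compression the network can tolerate, and what it costs in accuracy.

*Differential quantization* compresses the innovation in an iterate. It underlies CHOCO-SGD [4] and the diffusion strategies in [5], [6], which use unbiased operators. For the gossip step of [4] with a symmetric matrix, the work [7] gives a sufficient range of mixing gains that does not depend on the spectral gap. Relative and absolute compression errors over directed graphs are treated in [8] by gradient tracking.

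*Error feedback* adds the previous compression error to the next message [9]. Recent decentralized versions include MoTEF [10] and CED-EF [11], which attain the centralized order of convergence under sufficient conditions on their parameters. Tight worst-case rates for error feedback were obtained in [12] for a single agent; see also the follow-up [13].

The DEF-ATC strategy of [1] combines the two mechanisms, and allows subspace constraints, non-symmetric matrices and biased finite-bit quantizers. Theorem 1 of [1] gives conditions on a damping coefficient $\zeta$ and a mixing parameter $\gamma$. It then bounds the steady-state error by $\kappa\mu+o(\mu)$ when the absolute compression noise has variance of order $\mu^{1+\varepsilon}$. Three questions remain. The conditions force $\gamma\zeta$ to shrink with the spectral gap, and come with no converse. The constant $\kappa$ is only an upper bound, and involves the conditioning of a Jordan basis. Finally, it is not known how fine the quantizers really need to be. (All references to [1] are to its June 2024 version.)

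In the current work, we address these questions without changing the algorithm. Secs. II and III recall the setting. Sec. IV states the results, and Sec. V gives two examples, one of which satisfies the conditions of [1] and diverges. Table I compares the guarantees.

Several tools come from earlier work. The error-corrected iterate is from [9] and is also used in [1]. The factor $(1-\beta)/(1+\beta)$ in our closed forms, and the Lyapunov function behind it, have single-agent counterparts in [12]. The gain $\nu$ is a scaled small-gain bound, and such bounds are known to be exact for time-varying or operator-valued uncertainty [14]–[16]. Our converse adapts that duality to operators that are memoryless, time-invariant and driven by noisy gradients. Letting the mixing gain vanish to suppress quantization noise goes back at least to [17].

**Table I.** Guarantees for biased compression. The relative and absolute noise levels $\beta$ and $\sigma_c$ are defined in Sec. II-C.

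| Reference | Combination matrix | Stability condition | Stochastic error | Absolute noise |
|---|---|---|---|---|
| [7], gossip | Symmetric | Sufficient | Not considered | $\sigma_c=0$ |
| [11] | Symmetric | Sufficient | Upper bound | $\sigma_c=0$ |
| [1] | General | Needs $\beta^2<1/4$ if $\zeta=1$; can fail if $\zeta<1$ | Upper bound | $\sigma_c^2\propto\mu^{1+\varepsilon}$ |
| This work | General | Any $\beta<1$, with a converse | Exact to first order | Any $\sigma_c\to0$ |

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho(\cdot)$ the spectral radius. We write $\|x\|_D^2=x^\top Dx$ and, for a random vector, $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. A subscript $k$ selects the block of rows that belongs to agent $k$. Omitting it denotes the stacked network quantity.

## II. Problem setup

### A. Learning under subspace constraints

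Agent $k\in\{1,\dots,K\}$ has a risk $J_k$ on $\mathbb R^{M_k}$. Let $M=\sum_kM_k$ and $J(w)=\sum_kJ_k(w_k)$. The network seeks

$$w^o=\arg\min_{w\in\mathrm{Range}(U)}J(w),\tag{1}$$

where $U$ is $M\times P$, with $U^\top U=I$ and $1\le P<M$. Consensus on a model of dimension $M_c$ corresponds to $U=K^{-1/2}\mathbb 1_K\otimes I_{M_c}$. We write $\Pi=UU^\top$ and $\mathcal S=\mathrm{Range}(U)^\perp$. By optimality, the vector $b=\nabla J(w^o)$ lies in $\mathcal S$.

### B. Combination matrix and centralized benchmark

Agents communicate through a block matrix $A=[A_{k\ell}]$ that respects the graph and satisfies

$$AU=U,\qquad U^\top A=U^\top,\qquad\rho(A-\Pi)<1.\tag{2}$$

Set $L=I-A$. Then $L$ vanishes on $\mathrm{Range}(U)$ and is a bijection of $\mathcal S$. For $\theta\in(0,1]$, the matrix $W=I-\theta L$ is the identity on $\mathrm{Range}(U)$ and has spectral radius less than one on $\mathcal S$.

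Our benchmark is the centralized projected stochastic gradient recursion

$$w_i^c=\Pi\big(w_{i-1}^c-\mu\widehat{\nabla J}(w_{i-1}^c)\big),\qquad w_0^c=0.\tag{3}$$

### C. Compression operators

**Definition 1 (Bounded-distortion operator [1]).** A possibly random map $\mathcal C_k$ has parameters $\beta_k,\sigma_{c,k}\ge0$ if, for every input $x$,

$$\mathbb E\|x-\mathcal C_k(x)\|^2\le\beta_k^2\|x\|^2+\sigma_{c,k}^2.\tag{4}$$

We write $\beta_{\max}=\max_k\beta_k$ and $\bar\sigma_c^2=\sum_k\sigma_{c,k}^2$, and define

$$B=\mathrm{diag}\{\beta_kI_{M_k}\},\qquad Q=(I-B)(I+B)^{-1}.$$

### D. Contributions: Sharp limits on damping, accuracy and resolution

- *Stability:* Whenever $\beta_{\max}<1$, the strategy is stable below a positive threshold on $\gamma\zeta$ (Lemma 1 and Theorem 1). Theorem 2 gives the converse. For symmetric $A$, the stability region is $\gamma\zeta(I-A)\prec2Q$, up to its boundary.
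- *Steady-state error:* The iterates stay close to those of (3), at a mean-square distance whose order is optimal. This yields the exact first-order error of each agent (Theorems 3 and 4).
- *Quantizer resolution:* Quantizers that do not depend on $\mu$ already give an error $O(\mu)$. Centralized performance is attained when $\bar\sigma_c\to0$, and in general only then (Theorem 4).

## III. Algorithmic framework: the DEF-ATC strategy

Let $\gamma,\zeta\in(0,1]$, and let $g_{k,i}=\widehat{\nabla J_k}(w_{k,i-1})$ be the stochastic gradient. Starting from $w_0=\phi_0=z_0=0$, agent $k$ runs [1]

$$\begin{aligned}
\chi_{k,i}&=w_{k,i-1}-\tfrac{\mu}{\zeta}g_{k,i}-\phi_{k,i-1}+z_{k,i-1},\\
\phi_{k,i}&=\phi_{k,i-1}+\zeta\,\mathcal C_k(\chi_{k,i}),\\
z_{k,i}&=\chi_{k,i}-\mathcal C_k(\chi_{k,i}),\\
w_{k,i}&=(1-\gamma)\phi_{k,i}+\gamma\textstyle\sum_\ell A_{k\ell}\phi_{\ell,i}.
\end{aligned}\tag{5}$$

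The second and third lines use the same realization of $\mathcal C_k(\chi_{k,i})$, which is the only quantity transmitted.

## IV. Mean-square-error stability and performance analysis

### A. Modeling assumptions

Let $\tilde w_i=w_i-w^o$ and $s_i=g_i-\nabla J(w_{i-1})$. Let $\mathcal F_i$ collect all randomness up to the end of iteration $i$.

**Assumption 1 (Risks).** Each $\nabla J_k$ is $\Lambda$-Lipschitz, and the restriction of $J$ to $\mathrm{Range}(U)$ is $\lambda$-strongly convex.

This follows from Assumption 1 of [1]. It does not require the individual risks to be convex.

**Assumption 2 (Gradient noise).** For all $k$ and $i$,

$$\mathbb E[s_{k,i}\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\|s_{k,i}\|^2\mid\mathcal F_{i-1}]\le\beta_s^2\|\tilde w_{k,i-1}\|^2+\sigma_{s,k}^2.\tag{6}$$

Theorem 1 uses (6) only conditionally on $(\phi_{i-1},z_{i-1})$, as in [1]. We write $\bar\sigma_s^2=\sum_k\sigma_{s,k}^2$. We set $\sigma_U^2=\sum_k\|U_k\|^2\sigma_{s,k}^2$ if the noises are uncorrelated across agents, and $\sigma_U^2=\bar\sigma_s^2$ otherwise. In both cases,

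$$\mathbb E\|U^\top s_i\|^2\le\sigma_U^2+\beta_s^2\,\mathbb E\|\tilde w_{i-1}\|^2.\tag{7}$$

**Assumption 3 (Compression).** Given $\mathcal F_{i-1}$ and $g_i$, the law of $\mathcal C_k(\chi_{k,i})$ depends only on $\chi_{k,i}$ and satisfies (4).

### B. Network error recursion

Define

$$\theta=\gamma\zeta,\qquad e_i=\zeta z_i,\qquad u_i=\zeta\chi_i,\qquad x_i=\phi_i+e_i-w^o.$$

From (5) we have $u_i=e_{i-1}-\theta L\phi_{i-1}-\mu g_i$ and $\phi_i+e_i=\phi_{i-1}+u_i$. Since $Lw^o=0$, it follows that

$$\begin{aligned}
x_i&=x_{i-1}-\theta L(x_{i-1}-e_{i-1})-\mu g_i,\\
u_i&=e_{i-1}+x_i-x_{i-1},\\
\tilde w_i&=(I-\gamma L)(x_i-e_i).
\end{aligned}\tag{8}$$

Assumption 3 gives

$$\mathbb E\|e_{k,i}\|^2\le\beta_k^2\,\mathbb E\|u_{k,i}\|^2+\zeta^2\sigma_{c,k}^2.\tag{9}$$

**Remark 1 (Role of the damping).** The previous error enters $u_i$ with a coefficient that does not vanish with $\zeta$. Damping therefore attenuates the absolute noise in (9), but it cannot offset a large relative noise.

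### C. Mean-square-error stability

Without the gradient, one step of (8) maps $(x,e)\in\mathcal S\times\mathbb R^M$ to

$$x^+=x-\theta L(x-e),\qquad u^+=e-\theta L(x-e).\tag{10}$$

**Definition 2 (Loop gain).** For $\theta\in(0,1]$, the gain $\nu(\theta)$ is the infimum of all $\tau>0$ with the following property. There exist a positive definite $\Omega$ on $\mathcal S$ and a matrix $D=\mathrm{diag}\{d_kI_{M_k}\}\succ0$ such that

$$\|x^+\|_\Omega^2+\|Bu^+\|_D^2<\|x\|_\Omega^2+\tau^2\|e\|_D^2\quad\text{for all }(x,e)\ne0.\tag{11}$$

For fixed $\tau$, this is a linear matrix inequality in $(\Omega,D)$. It involves neither the risks nor the data.

**Lemma 1 (Properties of the loop gain).**

(a) We have $\beta_{\max}\le\nu(\theta)<\infty$, and $\nu(\theta)=0$ if $B=0$. For $\alpha\in(0,1]$,

$$\nu(\alpha\theta)^2\le(1-\alpha)\beta_{\max}^2+\alpha\,\nu(\theta)^2.\tag{12}$$

If $\beta_{\max}<1$, there is a threshold $\theta^\star\in(0,1]$ such that $\nu(\theta)<1$ for $\theta<\theta^\star$ and $\nu(\theta)>1$ for $\theta^\star<\theta\le1$.

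(b) If $\beta_{\max}<1$ and $\theta\|Ly\|_{Q^{-1}}^2<2y^\top Ly$ for all nonzero $y\in\mathcal S$, then $\nu(\theta)<1$. In particular, this holds if $\|A\|\le1$ and $\theta<(1-\beta_{\max})/(1+\beta_{\max})$.

(c) If $A$ is symmetric, then

$$\nu(\theta)=\rho\big(B(2I+\theta L)(2I-\theta L)^{-1}\big),\qquad\nu(\theta)<1\iff\theta L\prec2Q.\tag{13}$$

*Proof.* See Appendix A.

Part (b) covers every doubly stochastic matrix satisfying (2), directed or not, with a bound that does not depend on the topology.

**Theorem 1 (Mean-square-error stability).** Let Assumptions 1–3 hold, and let $\bar\theta\in(0,1]$ satisfy $\nu(\bar\theta)<1$. There are constants $c_0,C>0$, depending only on $A,U,B,\bar\theta,\lambda,\Lambda,\beta_s$, such that for all $\gamma,\zeta\in(0,1]$ with $\theta=\gamma\zeta\le\bar\theta$ and all $0<\mu\le c_0\theta$,

$$\limsup_{i\to\infty}\mathbb E\|\tilde w_i\|^2\le\Big(\sqrt{\kappa^\star\mu}+C\sqrt{\mathcal E}\Big)^2,\qquad\kappa^\star=\frac{\sigma_U^2}{2\lambda},\tag{14}$$

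where

$$\mathcal E=\zeta^2\bar\sigma_c^2+\frac{\mu^2\bar\sigma_s^2}{\theta}+\frac{\mu^2\|b\|^2}{\theta^2}.\tag{15}$$

Moreover, $\limsup_i\mathbb E\|\zeta\chi_i\|^2\le C\mathcal E$.

*Proof.* See Appendix B.

For fixed $\gamma,\zeta$ and $\bar\sigma_c^2\propto\mu^{1+\varepsilon}$ with $\varepsilon\in(0,1]$, the bound is $\kappa^\star\mu+O(\mu^{1+\varepsilon/2})$. The constant in [1] is $v_1^2v_2^2\bar\sigma_s^2/\sigma_{11}$, where $\sigma_{11}$ plays the role of $\lambda$ and $v_1v_2\ge1$ is the condition number of a Jordan basis of $A$. Thus (14) removes a factor $2v_1^2v_2^2$. For consensus with uncorrelated noise, it removes a further factor $K$.

The next result shows that the condition on $\nu$ cannot be relaxed.

**Theorem 2 (Instability beyond the threshold).** Let Assumptions 1 and 2 hold, let $U_k\ne0$ for every $k$, and let $\nu(\gamma\zeta)>1$. Suppose that one of the following holds:

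(i) $\beta_{\max}>1$;

(ii) $A$ is symmetric;

(iii) $A=A_0\otimes I_n$ and $U=U_0\otimes I_n$, where each agent owns a block of rows of the $M_0\times P_0$ matrix $U_0$, and $n\ge2M_0-P_0$.

Then there is $\mu_0>0$ with the following property. For any positive numbers $\sigma_{c,k}$, there are operators with parameters $(\beta_k,\sigma_{c,k})$, satisfying Assumption 3, for which $\mathbb E\|\tilde w_i\|^2$ grows exponentially for every $\mu\in(0,\mu_0]$.

*Proof.* See Appendix C.

The condition $U_k\ne0$ only excludes agents whose model is constrained to be zero. Case (iii) contains every consensus network $A_0\otimes I_{M_c}$ with $M_c\ge2K-1$. In cases (ii) and (iii), $\theta^\star$ is therefore the exact threshold for stability over the class (4).

For symmetric $A$ and a common $\beta<1$, the stability region reads

$$\gamma\zeta\,\lambda_{\max}(I-A)<2\,\frac{1-\beta}{1+\beta}.$$

The sufficient condition for compressed gossip in [7, Theorem 1] has $(1-\beta^2)/(1+\beta^2)$ on the right-hand side. That value is smaller by a factor between one and two.

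### D. Steady-state performance

An exact error expression requires more information about the noise than the bound (6).

**Assumption 4 (Data model).** The stochastic gradient at time $i$ is $\nabla J(w)+s_i(w)$. The random functions $s_i(\cdot)$ are centered, identically distributed, and independent of $\mathcal F_{i-1}$. They satisfy $\mathbb E\|s_i(w)-s_i(w')\|^2\le\Lambda_s^2\|w-w'\|^2$, and $s_i(w^o)$ has a finite covariance matrix $R$. The gradient $\nabla J$ is differentiable at $w^o$.

Let $H=U^\top\nabla^2J(w^o)U$, and let $\Sigma$ solve $H\Sigma+\Sigma H=U^\top RU$.

**Theorem 3 (Exact steady-state error).** Add Assumption 4 to the hypotheses of Theorem 1, and let $c_0,C$ also depend on $\Lambda_s$. If (3) and (5) use the same data, then

$$\limsup_{i\to\infty}\mathbb E\|w_i-w_i^c\|^2\le C\mathcal E.\tag{16}$$

Suppose further that $\gamma$, $\zeta$ and the operators vary with $\mu$ within these hypotheses, with $B$ and $\bar\theta$ fixed, so that $\mathcal E=o(\mu)$. Then, for every agent $k$,

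$$\lim_{\mu\to0}\limsup_{i\to\infty}\Big|\frac1\mu\mathbb E\|\tilde w_{k,i}\|^2-\mathrm{Tr}(U_k\Sigma U_k^\top)\Big|=0.\tag{17}$$

*Proof.* See Appendix D.

Summing over $k$ gives the network error $\frac\mu2\mathrm{Tr}(H^{-1}U^\top RU)+o(\mu)$, which is the expression found in [3] without compression. It equals $\kappa^\star\mu+o(\mu)$ when $H=\lambda I$ and $\mathrm{Tr}(U^\top RU)=\sigma_U^2$. Hence the constant in (14) is best possible.

### E. Quantizer resolution

The constants in Theorem 1 do not deteriorate as $\theta\to0$, so $\zeta$ may depend on $\mu$. A small $\zeta$ shrinks the absolute noise but slows the mixing, and (15) measures both effects.

**Theorem 4 (Required resolution).**

(a) In the setting of Theorem 1, let $\bar\sigma_c>0$ stay bounded as $\mu\to0$. Choose $\gamma=1$ and $\zeta=\min\{\bar\theta,\sqrt{\mu/\bar\sigma_c}\}$. Then $\mathcal E=O(\mu\bar\sigma_c+\mu^2)$, and the steady-state error is $O(\mu)$. Under Assumption 4, (17) holds as soon as $\bar\sigma_c\to0$. If $b=0$, the choice $\zeta=\mu^{2/3}$ gives (17) even for fixed $\bar\sigma_c$.

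(b) Suppose that $A$ has no eigenvalue in $(-\infty,0]$. There is $c_1>0$, depending only on $A$ and $U$, with the following property. For any $B$, $\bar\sigma_c$, $\bar\sigma_s$ and $b\in\mathcal S$, there is an instance satisfying Assumptions 1–4 in which, for all $\gamma,\zeta,\mu\in(0,1]$,

$$\mathbb E\|\tilde w_i\|^2-\mathbb E\|w_i^c-w^o\|^2=\mathbb E\|w_i-w_i^c\|^2$$

and

$$\limsup_{i\to\infty}\mathbb E\|w_i-w_i^c\|^2\ge c_1\Big(\zeta^2\bar\sigma_c^2+\frac{\mu^2\bar\sigma_s^2}{\theta+\mu}+\frac{\mu^2\|b\|^2}{(\theta+\mu)^2}\Big).\tag{18}$$

In particular, if $b\ne0$, no choice of $\gamma$ and $\zeta$ makes the excess error $o(\mu)$ unless $\bar\sigma_c\to0$.

*Proof.* See Appendix E.

Thus all three terms of $\mathcal E$ are needed in (16).

The tuning in (a) also keeps the bit rate bounded. Consider the probabilistic uniform quantizer of [1] with step $\Delta$, for which $\bar\sigma_c^2=M\Delta^2/4$, and suppose that $\mu/\bar\theta^2\le\bar\sigma_c=O(1)$. Theorem 1 gives $\limsup_i\mathbb E\|\chi_i\|^2=O(\mathcal E/\zeta^2)=O(\Delta^2)$. The transmitted integers then have bounded second moments in steady state. The variable-rate code of [1], whose length is logarithmic in these integers, therefore uses $O(1)$ bits on average.

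## V. Illustrative examples

For $\beta_{\max}>0$, the conditions in [1, Theorem 1] are

$$\gamma\zeta<\frac{1-\rho_1}{4v_1^2v_2^2\beta_{\max}^2\rho_2^2},\qquad\frac{\gamma\zeta\rho_2^2}{1-\rho_1}+\zeta^2\beta_{\max}^2v_1^2v_2^2\big(1+(1+\gamma-\gamma\rho_1)^2\big)<\frac12.\tag{19}$$

Here $\rho_1=\rho(A-\Pi)+\epsilon$ and $\rho_2=\rho(L)+\epsilon$ for a small $\epsilon>0$. For symmetric $A$, one may take $v_1=v_2=1$.

### A. A divergent network that satisfies (19)

Take two scalar agents seeking consensus, with $J_k(w_k)=w_k^2/2$ and independent standard Gaussian gradient noise. Let

$$A=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\qquad\gamma=1,\qquad\zeta=\tfrac14,\qquad\mathcal C_k(x)=1.9\,x.$$

Then $\beta_k=0.9$ and $\sigma_{c,k}=0$. As $\epsilon\to0$, conditions (19) become $0.25<0.617\ldots$ and $0.289\ldots<0.5$, so both hold. However, (13) gives $\theta^\star=4/19<1/4$.

The divergence can be checked directly. With $a=1/8+\mu/2$, the difference $y_i=\phi_{1,i}-\phi_{2,i}$ satisfies

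$$y_i=(0.1-1.9a)y_{i-1}+0.9\,y_{i-2}-1.9\mu(s_{1,i}-s_{2,i}).$$

The characteristic polynomial takes the value $0.2-1.9a<0$ at $-1$, so it has a root below $-1$. Hence the variance of $w_{1,i}-w_{2,i}=y_i/2$ diverges for every $\mu>0$.

The discrepancy has a simple origin. In [1], the stacked compression error is defined with a factor $\zeta$, but it enters the bound on the compressor input without the compensating factor $1/\zeta$. The omission is harmless for $\zeta=1$, where (19) forces $\beta_{\max}^2<1/4$.

### B. Ring networks

On a ring with an even number $K\ge4$ of agents and weights $1/3$, we have $\lambda_{\max}(L)=4/3$. For a common $\beta<1$,

$$\theta^\star=\min\Big\{1,\frac{3(1-\beta)}{2(1+\beta)}\Big\}$$

for every such $K$, and no damping is needed if $\beta<1/5$. In contrast, (19) requires $\gamma\zeta<3\pi^2/(8K^2)$. For $K=100$ and $\beta=0.4$, the true threshold is $9/14$, while (19) requires $\gamma\zeta<4\times10^{-4}$.

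## VI. Conclusion

We characterized the stability of DEF-ATC through a single gain, found its exact first-order error, and determined the quantizer resolution needed for centralized performance. We have not settled the boundary case $\nu=1$. For non-symmetric matrices outside cases (i) and (iii) of Theorem 2, we have shown only that $\nu<1$ is sufficient. The threshold is a worst case over the class (4), so a particular operator such as the top-$c$ sparsifier may tolerate a larger $\gamma\zeta$.

## Appendix A: Proof of Lemma 1

Lower bounds on $\nu$ come from the following objects. An *orbit of width $n$ and ratio $\tau$* consists of $M\times n$ matrices $X$ and $E\ne0$, with the columns of $X$ in $\mathcal S$, and an orthogonal $n\times n$ matrix $O$, such that

$$X-\theta L(X-E)=XO,\qquad\beta_k\|Y_k\|_F\ge\tau\|E_k\|_F\ \text{ for all }k,\tag{20}$$

where $Y=E-\theta L(X-E)$. If (11) is summed over the columns of $(X,E)$, the terms in $\Omega$ cancel because $O$ is orthogonal. Hence an orbit of ratio $\tau$ implies $\nu(\theta)\ge\tau$.

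We also use two direct consequences of (11). The gain is nondecreasing in each $\beta_k$. Replacing $B$ by $tB$, with $t>0$, multiplies the gain by $t$, as one sees by rescaling $D$.

**(a)** Choose $\Omega$ with $\|x\|_\Omega^2-\|Wx\|_\Omega^2=\|x\|^2$ on $\mathcal S$. If $D$ is a small multiple of $I$, then (11) holds for $e=0$. By completing the square, it holds for all $(x,e)\neq0$ once $\tau$ is large. Thus $\nu<\infty$, and the scaling property gives $\nu=0$ for $B=0$.

Next, take a vector $E\ne0$ supported on an agent with $\beta_k=\beta_{\max}$, and set $X=(I-\Pi)E$ and $O=1$. Then $L(X-E)=0$ and $Y=E$. This is an orbit of width one and ratio $\beta_{\max}$.

The pair (10) at $\alpha\theta$ equals $(1-\alpha)(x,e)$ plus $\alpha$ times the pair at $\theta$. Convexity of the squared norms gives (12).

Finally, let $\beta_{\max}<1$ and $\theta^\star=\sup\{\theta\in(0,1]:\nu(\theta)<1\}$. By (12), this set is nonempty, and $\nu(\theta)\le1$ implies $\nu<1$ on $(0,\theta)$. Both claims about $\theta^\star$ follow.

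**(b)** The hypothesis is strict and the gain is monotone, so we may assume that all $\beta_k>0$. Take $\Omega=I$ and $D=B^{-1}$. With $y=x-e$ and $h=\theta Ly$, expanding the squares gives

$$\begin{aligned}
&\|x\|^2+\|e\|_{B^{-1}}^2-\|x-h\|^2-\|e-h\|_B^2\\
&\qquad=\big\|e+B(I-B)^{-1}h\big\|_{B^{-1}-B}^2+\big(2y^\top h-\|h\|_{Q^{-1}}^2\big).
\end{aligned}$$

The last bracket depends only on $(I-\Pi)y$, and it is positive unless that vector is zero. The right-hand side is therefore nonnegative. It vanishes only if $(I-\Pi)y=0$ and $e=0$, which forces $x=0$. So (11) holds with $\tau=1$, and by compactness with some $\tau<1$.

If $\|A\|\le1$, then $\|y-Ly\|\le\|y\|$ gives $\|Ly\|^2\le2y^\top Ly$. Since $Ly\ne0$ for nonzero $y\in\mathcal S$, the special case follows.

**(c)** Now $0\preceq L\prec2I$, and $G=(2I+\theta L)(2I-\theta L)^{-1}$ is positive definite. The matrix $BG$ is similar to $G^{1/2}BG^{1/2}\succeq0$. It thus has a real eigenvector $E$ with eigenvalue $\rho(BG)$. Set

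$$y=-2(2I-\theta L)^{-1}E,\qquad X=\tfrac12\theta Ly,\qquad O=-1.$$

Then $X-E=y$, $X-\theta Ly=-X$ and $Y=GE$. This is an orbit of width one and ratio $\rho(BG)$, so $\nu\ge\rho(BG)$.

Since $I+G^{-1}=4(2I+\theta L)^{-1}$, we have

$$\rho(BG)<1\iff I+B\prec4(2I+\theta L)^{-1}\iff\theta L\prec2Q.$$

The last condition implies $Q\succ0$ and $\theta\|Q^{-1/2}L^{1/2}\|^2<2$, which gives the hypothesis of (b). Hence $\rho(BG)<1$ implies $\nu<1$. Applying this to $tB$ for all $t>0$ gives $\nu\le\rho(BG)$. ∎

## Appendix B: Mean-square-error analysis

We take $c_0\le\min\{1,1/\Lambda\}$. The letter $C$ denotes constants with the dependence stated in Theorem 1. By Assumption 1, the map

$$T(\xi)=\xi-\mu U^\top\nabla J(w^o+U\xi)$$

is $(1-\mu\lambda)$-Lipschitz, and $T(0)=0$.

**Lemma 2 (Scalar recursion).** Let $a_i,a_i',a_i''$ be bounded nonnegative sequences with upper limits $a,a',a''$. If $a_i^2\le((1-\mu\lambda)a_{i-1}+\mu a_i')^2+\mu^2(a_i'')^2$, then

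$$a\le\frac{a'}\lambda+a''\sqrt{\frac{\mu}{\lambda(2-\mu\lambda)}}.$$

*Proof.* Put $t=\mu\lambda\le1$ and $d=a-a'/\lambda$. We may assume $d>0$. Taking upper limits gives $\mu^2(a'')^2\ge a^2-(a-td)^2=td(2a-td)$. Since $a\ge d$, this is at least $t(2-t)d^2$. ∎

**Step 1: Decomposition.** Let $x^o\in\mathcal S$ solve $\theta Lx^o=-\mu b$, so that $\|x^o\|\le C\mu\|b\|/\theta$. Define

$$\bar x_i=U^\top x_i,\qquad\check x_i=(I-\Pi)x_i-x^o,\qquad h_i=\nabla J(w_i)-b.$$

Note that $\|h_i\|\le\Lambda\|\tilde w_i\|$. With $(x^+,u^+)$ evaluated at $(\check x_{i-1},e_{i-1})$, recursion (8) becomes

$$\check x_i=x^+-\mu(I-\Pi)(h_{i-1}+s_i),\qquad u_i=u^+-\mu(h_{i-1}+s_i),\tag{21}$$

$$\bar x_i=T(\bar x_{i-1})-\mu U^\top\big[\nabla J(w_{i-1})-\nabla J(w^o+U\bar x_{i-1})\big]-\mu U^\top s_i.\tag{22}$$

Moreover, $\tilde w_i=U\bar x_i+v_i$, where $v_i=(I-\gamma L)(\check x_i+x^o-e_i)$. The square bracket in (22) has norm at most $\Lambda\|v_{i-1}\|$.

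**Step 2: Contraction, uniformly in $\theta$.** Since $\nu(\bar\theta)<1$, there are $\Omega$, $D$ and $\varrho\in[\beta_{\max}^2,1)$ such that, at $\bar\theta$,

$$\|x^+\|_\Omega^2+\|Bu^+\|_D^2\le\varrho\big(\|x\|_\Omega^2+\|e\|_D^2\big).$$

Write $\alpha=\theta/\bar\theta$ and $\eta=\alpha(1-\varrho)/2$. We apply the convexity argument behind (12) to the sum, and then to each term separately. At $\theta$, this gives

$$\begin{aligned}
\|x^+\|_\Omega^2+\|Bu^+\|_D^2&\le(1-2\eta)\|x\|_\Omega^2+\varrho\|e\|_D^2,\\
\|Bu^+\|_D^2&\le\alpha\|x\|_\Omega^2+\varrho\|e\|_D^2,\\
\|x^+\|_\Omega^2&\le(1-2\eta)\|x\|_\Omega^2+\alpha\|e\|_D^2.
\end{aligned}$$

Introduce the moments

$$p_i=\mathbb E\|\check x_i\|_\Omega^2,\quad q_i=\mathbb E\|e_i\|_D^2,\quad m_i=\mathbb E\|\bar x_i\|^2,\quad\delta_i=\mathbb E\|v_i\|^2,\quad\omega_i=\mathbb E\|\tilde w_i\|^2.$$

They are finite by induction, and they satisfy

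$$\delta_i\le C\big(p_i+q_i+\mu^2\|b\|^2/\theta^2\big),\qquad\sqrt{\omega_i}\le\sqrt{m_i}+\sqrt{\delta_i}.\tag{23}$$

By (9), $q_i\le\mathbb E\|Bu_i\|_D^2+C\zeta^2\bar\sigma_c^2$. In (21), the noise $s_i$ is orthogonal to the remaining terms. We separate $h_{i-1}$ using

$$\|y+y'\|^2\le(1+\eta)\|y\|^2+(1+1/\eta)\|y'\|^2.$$

Here $1+1/\eta\le C/\theta$, $(1+\eta)(1-2\eta)\le1-\eta$, and $(1+\eta)\varrho\le(1+\varrho)/2\le1-\eta$. With $f_i=\mu^2(\omega_i/\theta+\bar\sigma_s^2)$, we obtain

$$p_i+q_i\le(1-\eta)(p_{i-1}+q_{i-1})+C(f_{i-1}+\zeta^2\bar\sigma_c^2),\tag{24}$$

$$q_i\le\tfrac{1+\varrho}2q_{i-1}+2\alpha p_{i-1}+C(f_{i-1}+\zeta^2\bar\sigma_c^2),\tag{25}$$

$$p_i\le(1-\eta)p_{i-1}+2\alpha q_{i-1}+Cf_{i-1}.\tag{26}$$

From (22), (7) and Minkowski's inequality,

$$m_i\le\big((1-\mu\lambda)\sqrt{m_{i-1}}+\mu\Lambda\sqrt{\delta_{i-1}}\big)^2+\mu^2(\sigma_U^2+\beta_s^2\omega_{i-1}).\tag{27}$$

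**Step 3: Boundedness.** By convexity, the square in (27) is at most $(1-\mu\lambda)m_{i-1}+\mu\Lambda^2\delta_{i-1}/\lambda$. Adding (24) and using (23), we find

$$m_i+p_i+q_i\le\Big(1-\mu\lambda+\frac{C\mu^2}\theta\Big)m_{i-1}+\Big(1-\eta+C\mu+\frac{C\mu^2}\theta\Big)(p_{i-1}+q_{i-1})+C',$$

where $C'$ does not depend on $i$. Since $\eta\ge\theta(1-\varrho)/2$, both coefficients are less than one for small $c_0$. All the sequences are therefore bounded. We denote their upper limits by dropping the index.

**Step 4: Steady state.** Inequality (24) gives $\alpha p\le C(f+\zeta^2\bar\sigma_c^2)$. Then (25) gives $q\le C(f+\zeta^2\bar\sigma_c^2)$, and (26) gives $p\le C(q+f/\theta)$. Together with (23),

$$p+q+\delta\le C\big(\mathcal E+\mu^2\omega/\theta^2\big).\tag{28}$$

Lemma 2 applied to (27), followed by (23), yields

$$\sqrt\omega\le\Big(1+\frac\Lambda\lambda\Big)\sqrt\delta+\sqrt{\frac{\mu(\sigma_U^2+\beta_s^2\omega)}{\lambda(2-\mu\lambda)}}.\tag{29}$$

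For small $c_0$, this implies $\omega\le C(\delta+\mu\bar\sigma_s^2)$. We substitute this bound into (28). We have $\mu^3\bar\sigma_s^2/\theta^2\le c_0\mathcal E$, and the term $Cc_0^2\delta$ can be absorbed on the left. Hence

$$p+q+\delta\le C\mathcal E,\qquad\mu\omega\le C\mathcal E.\tag{30}$$

The quantity under the last square root in (29) is therefore at most $\kappa^\star\mu+C\mathcal E$, which proves (14). Finally, (21) and (30) give

$$\limsup_i\mathbb E\|u_i\|^2\le C(p+q+\mu^2\omega+\mu^2\bar\sigma_s^2)\le C\mathcal E.\qquad∎$$

## Appendix C: Instability beyond the threshold

We first find an orbit and turn it into a growing trajectory. We then build operators that read the iteration index from the norm of their input, and reproduce that trajectory.

**Step 1: An orbit of ratio greater than one.** In cases (i) and (ii), Appendix A provides such an orbit, of width $n=1$.

In case (iii), identify network vectors with $M_0\times n$ matrices, on which $A$ acts as left multiplication by $A_0$. A solution of (11) for $A_0$ gives one for $A$ by tensoring with $I_n$. The gain of $A_0$ therefore also exceeds one. For the rest of this appendix, $L,W,U,\mathcal S$ refer to $(A_0,U_0)$, and network vectors are matrices with $n$ columns and the Frobenius norm.

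Fix $\tau>1$ below the gain of $A_0$. Consider the convex cone of quadratic forms

$$F(x,e)=x^\top\Omega x-(x^+)^\top\Omega x^++\sum_kd_k\big(\tau^2\|e_k\|^2-\beta_k^2\|u_k^+\|^2\big)$$

on $\mathcal S\times\mathbb R^{M_0}$, where $\Omega$ is any symmetric operator on $\mathcal S$ and all $d_k\ge0$.

No such form is positive definite. If one were, we could perturb it so that all $d_k>0$. Setting $e=0$ would give $\Omega-W^\top\Omega W\succ0$ on $\mathcal S$, and hence $\Omega\succ0$ because $W$ is stable there. Then (11) would hold, contrary to the choice of $\tau$.

By separation from the open cone of positive definite forms, there is a nonzero $Z\succeq0$ with $\langle Z,F\rangle\le0$ for every $F$ in the cone. The underlying space has dimension $2M_0-P_0\le n$. We can thus write $Z$ as a sum of $n$ outer products, and collect the corresponding vectors as the columns of $(X,E)$. With $X^+=X-\theta L(X-E)$,

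$$\mathrm{Tr}\,\Omega\big(XX^\top-X^+(X^+)^\top\big)+\sum_kd_k\big(\tau^2\|E_k\|_F^2-\beta_k^2\|Y_k\|_F^2\big)\le0.$$

Since $\Omega$ is arbitrary, $X^+(X^+)^\top=XX^\top$, so $X^+=XO$ for an orthogonal $O$. Since the $d_k\ge0$ are arbitrary, the inequalities in (20) hold. If $E$ were zero, then $W^jX=XO^j$ for all $j$, which forces $X=0$ and $Z=0$. Thus $(X,E,O)$ is an orbit of ratio $\tau$.

**Step 2: A growing trajectory.** Call agent $k$ *active* if $E_k\ne0$. For $r\ge1$ and any $E'$, define

$$X(r,E')=\theta\sum_{j\ge0}W^jLE'(rO)^{-j-1}.$$

Because $W$ is stable on $\mathcal S$, this is the unique solution of $WX+\theta LE'=rXO$ with columns in $\mathcal S$. It is continuous in $(r,E')$, and $X(1,E)=X$.

Since $U_k\ne0$, an arbitrarily small change of one active block gives $U^\top E'\ne0$, with the same active agents. Take such an $E'$ close to $E$, and take $r>1$ close to one. After renaming, and with $Y=E-\theta L(X-E)$, we have

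$$WX+\theta LE=rXO,\qquad U^\top E\ne0,\qquad\beta_k\|Y_k\|_F>r^2\|E_k\|_F\ \text{ for active }k.\tag{31}$$

Choose $\epsilon_0>0$ such that $2\epsilon_0\le\|U^\top E\|_F$ and $2\epsilon_0r<(1-r^{-1/2})\|Y_k\|_F$ for all active $k$. Choose $\epsilon_1\in(0,1)$ such that $r^2(1-\epsilon_1)^{K+1}>1$. Let $c_W=\sup_{j\ge0}\|W^j\|<\infty$, and choose $a\ge1$ such that $c_W\|w^o\|_F\le\epsilon_0a/2$.

Define

$$x_i^*=ar^iXO^i,\qquad e_i^*=ar^iEO^i\qquad(i\ge2).$$

Set $x_0^*=x_1^*=e_0^*=0$, and let $e_1^*$ solve $\theta Le_1^*=x_2^*$. Then $x_i^*=Wx_{i-1}^*+\theta Le_{i-1}^*$ for all $i\ge1$. The corresponding input $u_i^*=e_{i-1}^*+x_i^*-x_{i-1}^*$ equals $ar^{i-1}YO^{i-1}$ for $i\ge3$.

**Step 3: The operators.** For active $k$ and $i\ge3$, set $\psi_k(u)=e_{k,i}^*$ on the shell

$$ar^{i-3/2}\|Y_k\|_F\le\|u\|_F<ar^{i-1/2}\|Y_k\|_F.\tag{32}$$

These shells are disjoint. Set $\psi_k=0$ elsewhere, and also for inactive agents. By (31), $\|\psi_k(u)\|_F\le\beta_k\|u\|_F$ for all $u$.

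Choose $p_0\in(0,\epsilon_1/2]$ with $p_0(\|e_{k,1}^*\|_F^2+\|e_{k,2}^*\|_F^2)\le\zeta^2\sigma_{c,k}^2$ for all $k$. Using independent randomness at each call, let

$$\mathcal C_k(\chi)=\chi-\frac1\zeta\begin{cases}e_{k,1}^*&\text{with probability }p_0,\\ e_{k,2}^*&\text{with probability }p_0,\\ \psi_k(\zeta\chi)&\text{with probability }1-2p_0.\end{cases}$$

These operators satisfy (4) and Assumption 3.

**Step 4: Divergence.** Let $\Delta_i=x_i-x_i^*$, so that $\Delta_0=-w^o$. Consider the property

$$e_i=e_i^*\quad\text{and}\quad\|\Delta_i\|_F\le\epsilon_0ar^i.\tag{33}$$

When it holds, (8) bounds $\|\tilde w_i\|_F$ by a constant times $ar^i$. Assumptions 1 and 2 then give $\mathbb E[\|g_{i+1}\|_F^2\mid\mathcal F_i]\le C_1a^2r^{2i}$, where $C_1>0$ does not depend on $i$, $\mu$ or $p_0$. Set

$$\Gamma=\sqrt{C_1/\epsilon_1},\qquad\mu_0=\frac{\epsilon_0(r-1)}{2c_W\Gamma r}.$$

Let $\mathcal G_i$ be the event that, for every $1\le j\le i$, we have $\|g_j\|_F\le\Gamma ar^j$ and every operator uses its branch number $\min\{j,3\}$ at time $j$.

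We claim that, for $\mu\le\mu_0$, property (33) holds up to time $i$ on $\mathcal G_i$. It holds at time zero. If it holds up to time $i-1$, then (8) gives

$$\Delta_i=W^i\Delta_0-\mu\sum_{j=1}^iW^{i-j}g_j,\qquad\|\Delta_i\|_F\le c_W\Big(\|w^o\|_F+\frac{\mu\Gamma ar^{i+1}}{r-1}\Big)\le\epsilon_0ar^i.$$

For $i\le2$, the choice of branch gives $e_i=e_i^*$. For $i\ge3$, we have $\|u_i-u_i^*\|_F=\|\Delta_i-\Delta_{i-1}\|_F\le2\epsilon_0ar^i$. By the choice of $\epsilon_0$, the input $u_{k,i}$ of each active agent lies in the $i$-th shell (32). Hence $e_i=e_i^*$, and the claim follows.

By Markov's inequality and the independence of the branch choices, $\mathbb P(\mathcal G_2)\ge(1-\epsilon_1)^2p_0^{2K}$ and

$$\mathbb P(\mathcal G_i\mid\mathcal G_{i-1})\ge(1-\epsilon_1)^{K+1}\qquad(i\ge3).$$

On $\mathcal G_i$, for $i\ge2$, we have $U^\top\tilde w_i=U^\top\Delta_i-ar^iU^\top EO^i$, whose norm is at least $\epsilon_0ar^i$. Therefore $\mathbb E\|\tilde w_i\|_F^2$ is at least a positive constant times $\big(r^2(1-\epsilon_1)^{K+1}\big)^i$. ∎

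## Appendix D: Steady-state performance

Let $\xi_i=U^\top(w_i^c-w^o)$, so that $\xi_i=T(\xi_{i-1})-\mu U^\top s_i(w_{i-1}^c)$. By Assumption 4,

$$\mathbb E\|\xi_i\|^2\le\big((1-\mu\lambda)^2+2\mu^2\Lambda_s^2\big)\mathbb E\|\xi_{i-1}\|^2+2\mu^2\,\mathrm{Tr}R.$$

For small $c_0$, this sequence is bounded and its upper limit is $O(\mu)$.

**Step 1: Comparison with the centralized iterates.** Let $a_i=\|\bar x_i-\xi_i\|_{L^2}$, which is bounded. We have $w_i-w_i^c=U(\bar x_i-\xi_i)+v_i$. Subtracting the recursion for $\xi_i$ from (22) gives

$$a_i^2\le\big((1-\mu\lambda)a_{i-1}+\mu\Lambda\sqrt{\delta_{i-1}}\big)^2+\mu^2\Lambda_s^2\big(a_{i-1}+\sqrt{\delta_{i-1}}\big)^2.$$

Lemma 2 yields $a\le(\Lambda/\lambda)\sqrt\delta+\Lambda_s\sqrt{\mu/\lambda}\,(a+\sqrt\delta)$. Thus $a\le C\sqrt\delta$ for small $c_0$, and (16) follows from (30).

**Step 2: Linearization.** Define $y_0=0$ and $y_i=(I-\mu H)y_{i-1}-\mu U^\top s_i(w^o)$. Work in an eigenbasis of $H$, with eigenvalues $\lambda_j$. The $(j,l)$ entry of $\mathbb E\,y_iy_i^\top$ converges to

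$$\frac{\mu\,[U^\top RU]_{jl}}{\lambda_j+\lambda_l-\mu\lambda_j\lambda_l}=\mu\Sigma_{jl}+O(\mu^2).\tag{34}$$

The remainder $N(y)=U^\top\nabla J(w^o+Uy)-Hy$ is $2\Lambda$-Lipschitz, and is $o(\|y\|)$ at the origin. For every $\epsilon\in(0,1)$, there is thus a constant $C_\epsilon$ with $\|N(y)\|\le\epsilon\|y\|+C_\epsilon\|y\|^2$.

By truncation, split $U^\top s_i(w^o)$ into a bounded centered part and a centered part with second moment at most $\epsilon^2$. This splits $y_i$ into $y_i'+y_i''$. Each is a sum of independent centered vectors, with weights of norm at most $\mu(1-\mu\lambda)^j$. Hence, uniformly in $i$,

$$\mathbb E\|y_i''\|^2\le\frac{\epsilon^2\mu}\lambda,\qquad\mathbb E\|y_i'\|^2\le\frac{2(\mathrm{Tr}R+1)\mu}\lambda,\qquad\mathbb E\|y_i'\|^4\le C_\epsilon'\mu^2.$$

Since $\|N(y_i)\|\le\epsilon\|y_i'\|+C_\epsilon\|y_i'\|^2+2\Lambda\|y_i''\|$ and $\epsilon$ is arbitrary, we obtain $\sup_i\|N(y_i)\|_{L^2}=o(\sqrt\mu)$.

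Now $(I-\mu H)y=T(y)+\mu N(y)$, so

$$\|\xi_i-y_i\|_{L^2}^2\le\big((1-\mu\lambda)\|\xi_{i-1}-y_{i-1}\|_{L^2}+\mu\|N(y_{i-1})\|_{L^2}\big)^2+\mu^2\Lambda_s^2\|\xi_{i-1}\|_{L^2}^2.$$

Lemma 2 gives $\limsup_i\|\xi_i-y_i\|_{L^2}=o(\sqrt\mu)$. Together with (16) and $\mathcal E=o(\mu)$, this shows that $\limsup_i\|\tilde w_{k,i}-U_ky_i\|_{L^2}=o(\sqrt\mu)$. Then (34) gives (17). ∎

## Appendix E: Quantizer resolution

**(a)** With the stated choice, $\mu/\theta=\max\{\mu/\bar\theta,\sqrt{\mu\bar\sigma_c}\}\to0$, so the step-size condition holds for small $\mu$. Moreover,

$$\zeta^2\bar\sigma_c^2\le\mu\bar\sigma_c,\qquad\frac{\mu^2}\theta\le\frac{\mu^2}{\theta^2}\le\mu\bar\sigma_c+\frac{\mu^2}{\bar\theta^2}.$$

This proves the bound on $\mathcal E$. If $b=0$ and $\theta=\zeta=\mu^{2/3}$, then $\mu/\theta\to0$ and $\mathcal E=O(\mu^{4/3})$. The remaining claims follow from Theorems 1 and 3.

**(b)** Take $J(w)=\frac12\|w\|^2+b^\top w$, so that $w^o=0$. Let $\mathcal C_k(\chi_{k,i})=\chi_{k,i}-n_{k,i}$. Let all the vectors $s_i$ and $n_i$ be independent centered Gaussians, with covariances $(\bar\sigma_s^2/M)I$ and $(\bar\sigma_c^2/M)I$ respectively. Then $e_i=\zeta n_i$ for $i\ge1$, and

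$$x_i=x_{i-1}-V(x_{i-1}-e_{i-1})-\mu b-\mu s_i,\qquad V=\theta L+\mu(I-\gamma L).$$

The matrix $V$ commutes with $\Pi$. It satisfies $\Pi V=\mu\Pi$ and $\|V\|\le(1+\|L\|)(\theta+\mu)$.

The vector $\Pi x_i-w_i^c$ starts at zero and obeys

$$\Pi x_i-w_i^c=(1-\mu)(\Pi x_{i-1}-w_{i-1}^c)+\mu\Pi e_{i-1}.$$

Hence $\Pi(w_i-w_i^c)$ equals $-\zeta\Pi n_i$ plus a linear function of $n_1,\dots,n_{i-1}$. It is centered and independent of $w_i^c\in\mathrm{Range}(U)$, which proves the identity in the theorem. Its second moment is at least $\zeta^2\bar\sigma_c^2P/M$.

By the hypothesis on $A$, the matrices $(I-\gamma L)^{-1}$ are bounded uniformly over $\gamma\in[0,1]$. Since $e_i$ is centered and independent of $x_i$,

$$\mathbb E\|(I-\Pi)w_i\|^2\ge c\,\big(\|t_i\|^2+\upsilon_i\big).$$

Here $t_i$ and $\upsilon_i$ are the mean and total variance of $(I-\Pi)x_i$, and $c>0$ depends only on $A$. We may assume that both sequences are bounded, since otherwise (18) is immediate. They satisfy

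$$t_i-t_{i-1}=-Vt_{i-1}-\mu b,\qquad\upsilon_i-\upsilon_{i-1}\ge-2\|V\|\upsilon_{i-1}+\mu^2\bar\sigma_s^2\frac{M-P}M.$$

Averaging over time makes the left-hand sides vanish in the limit. Therefore

$$\limsup_i\|t_i\|\ge\frac{\mu\|b\|}{\|V\|},\qquad\limsup_i\upsilon_i\ge\frac{\mu^2\bar\sigma_s^2(M-P)}{2M\|V\|}.$$

Up to constants, each of the three terms in (18) is thus a lower bound on the left-hand side, and so is their average.

Finally, recall that $\theta\le\zeta$. If $\zeta<\mu$, the bracket in (18) is at least $\|b\|^2/4$. If $\zeta\ge\mu$, it is at least

$$\zeta^2\bar\sigma_c^2+\frac{\mu^2\|b\|^2}{4\zeta^2}\ge\mu\bar\sigma_c\|b\|.$$

For $b\ne0$, an excess error $o(\mu)$ therefore forces $\bar\sigma_c\to0$. ∎
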